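\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newcommand{\Gtarget}{{G'}}
\newcommand{\Vapprox}{{\widetilde{V}}}
\newcommand{\Gapprox}{{\widetilde{G}}}
\newcommand{\Qapprox}{{\widetilde{Q}}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newproof{pf}{Proof}
\newdefinition{rmk}{Remark}

\begin{document}

\begin{frontmatter}

\title{The Global Optimality of Reinforcement Learning by Value Gradients, and its Relationship to Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This theoretical paper studies the learning of a greedy policy for a nonlinear episodic control problem, when the function approximator is only assumed able to represent the gradient of the optimal value function. In general Markov decision processes, an assumption of this kind still leaves exponentially many samples necessary, even for a linear approximator.

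It is shown that smoothness removes this barrier. If the optimal action-value function is strongly concave in the action, with a H\"older continuous Hessian, then a value-gradient algorithm with a linear approximator and a simulator finds a globally near-optimal policy in polynomial time. It tolerates noise and an inverse-polynomial approximation error. For finely discretised control-affine systems with a smooth, strongly convex action cost, both conditions follow from smoothness of the optimal value function. No convexity in the state, stability, coverage, action gap or Bellman completeness is needed.

It is also proven that the smoothness threshold is sharp: with a merely bounded Hessian, exponentially many samples can be required. For a general smooth approximator that represents the optimal value-gradient exactly, polynomially many trajectories suffice if the problem is deterministic, whereas exponentially many can be required if it is stochastic.
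\end{abstract}

\end{frontmatter}

\section{Introduction}

In reinforcement learning (RL), an agent in state $x_t$ chooses an action $a_t$, receives a reward, and moves to a new state $x_{t+1}$. Its aim is to make the total reward as large as possible. The best total available from a state $x$ is the \emph{optimal value} $V^*(x)$, and an agent that knew $V^*$ could act optimally by looking one step ahead. In a large continuous state space $V^*$ cannot be tabulated. It is replaced by a function approximator $\Vapprox(x,w)$ with weight vector $w$, and the one-step look-ahead on $\Vapprox$ is called the \emph{greedy policy}.

When the model is smooth, the greedy policy depends on $\Vapprox$ mainly through its gradient. This is the reason for learning the gradient directly, as in Werbos' Dual Heuristic Programming (DHP) \cite{werbos92} and the value-gradient learning (VGL) of Fairbank and Alonso \cite{fa11}. The latter authors proved that a greedy trajectory is locally extremal once the value-gradients along it equal their targets. They argued that this spares the learner from exploring the whole of state space, and they identified one VGL weight update with gradient ascent on the total reward. These guarantees are local and carry no bound on the learning time. Other VGL updates can diverge \cite{fa12}, although value-gradient methods work well in practice \cite{yang23,lee23}.

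This leaves a basic question. Suppose that \emph{some} weight vector represents the optimal value function, a condition known as \emph{realisability}. Can a near-optimal policy then be learned efficiently?

For general Markov decision processes the answer is no. Even with a linear approximator and a simulator, exponentially many samples can be necessary \cite{was21,wsg22}. With a constant number of actions polynomially many samples suffice \cite{tensorplan}, but there is no polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$ \cite{kane22}. The difficulty is that fitting an approximator can multiply the error in its targets, and this happens again at every time step. Efficient methods therefore assume more. They require that the approximator be closed under the Bellman operator \cite{zanette20,mro26}, or that it represent the value of \emph{every} policy \cite{yin22,ke26}, or that one distribution cover the states visited by all policies \cite{mfr24}, or that the best action beat all others by a fixed gap \cite{du20,li21}. In nonlinear continuous control the first two conditions are very restrictive, the coverage constant is typically exponential in the dimension, and there is no gap.

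We show that the answer changes for the smooth problems for which VGL was designed. We use two conditions on the optimal action-value function $Q^*(x,a)$, regarded as a function of the action alone. \emph{Curvature} says that it is strongly concave with a bounded Hessian. \emph{Smoothness} says that this Hessian is H\"older continuous, with some exponent $\beta>0$. In the standard control-affine setting, both are consequences of exact realisability by a smooth approximator (Lemma \ref{lem:auto}). The results are as follows.
\begin{itemize}
\item With a linear approximator, a globally near-optimal policy can be learned in time polynomial in the horizon, the dimensions and the number of weights (Theorem \ref{thm:main}). The model may be stochastic, unstable or chaotic, and realisability need only hold to inverse-polynomial accuracy. This is our main result.
\item For a deterministic model, curvature makes the VGL objective a certificate of \emph{global} optimality (Theorem \ref{thm:global}). As a consequence, \emph{any} smooth approximator with exact realisability can be trained, from fully bootstrapped targets and without exploration, so that only polynomially many episodes fail to be near-optimal (Theorem \ref{thm:general}).
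\item The exponent of the running time in the first result is proportional to $1/\beta$, and a dependence exponential in $1/\beta$ is unavoidable. Also, noise and a general approximator together make the problem exponentially hard again (Theorem \ref{thm:lower}).
\end{itemize}

The main result rests on a comparison of exponents. An error $\eta$ in the value-gradient costs the greedy policy only $O(\eta^2)$ of reward. Comparing the rewards that follow two actions a distance $2h$ apart therefore measures a component of the \emph{optimal} value-gradient with error $O(\eta^2/h+h^{1+\beta})$. For the best $h$ this is of order $\eta^{(2+2\beta)/(2+\beta)}$. The exponent exceeds one exactly when $\beta>0$, and then any polynomial amplification by the approximator is harmless once $\eta$ is polynomially small.

Several of the ingredients have precedents. The second-order loss of a greedy policy underlies the view of policy iteration as Newton's method \cite{puterman79}. It has been used for entropy-regularised planning \cite{grill19}, and for fast statistical rates under stability assumptions \cite{duan24}. Monte Carlo targets are combined with an action gap in \cite{du20}, which is the closest earlier result to ours. The device of abandoning a simulation when it meets an unfamiliar feature vector is taken from \cite{yin22}. Theorem \ref{thm:general} uses the halving method \cite{littlestone88}. The lower bounds borrow the hidden direction and the geometrically shrinking values of \cite{was21}. To our knowledge, neither a polynomial bound for smooth nonlinear control under realisability, nor the threshold at two derivatives, has appeared before.

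Section \ref{sec:setting} gives the definitions. Section \ref{sec:global} treats deterministic problems and general approximators. Section \ref{sec:main} proves the main result, and can be read independently of Section \ref{sec:global}. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:conclusions} concludes.

\section{Value Gradients in Smooth Control Problems} \label{sec:setting}

\subsection{Preliminary Definitions}

{\noindent\bf States and actions.} A state $x$ consists of the time $t\in\{0,\ldots,F\}$, possibly some other discrete labels, and a vector in an open subset of $\Real^n$. Derivatives with respect to $x$ refer to this vector. States with $t=F$ are terminal. The action space $A\subset\Real^m$ is compact and convex, with diameter at most $D$. We write $A^+$ for the set of points within distance 1 of $A$.

{\noindent\bf Notation.} Vectors are columns, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. Subscripts $x$ and $a$ denote derivatives, so that $r_a$ is a gradient and $f_a$ is an $n\times m$ Jacobian. The constants $B,D,K,L,R,U$ are all taken to be at least 1.

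{\noindent\bf Model functions.} The next state is $f(x_t,a_t,\xi_t)$ and the reward is $r(x_t,a_t,\xi_t)$, where the $\xi_t$ are independent noise variables. Both functions are defined for $a\in A^+$ and are continuously differentiable in $(x,a)$, with $\|f_x\|,\|f_a\|,|r_a|\le B$. The sum of the rewards over any part of a trajectory lies in $[-U,U]$.

{\noindent\bf Simulator.} A call to the simulator at $(x,a)$ draws a fresh $\xi$ and returns $f$, $r$ and their first derivatives. The simulator can also draw a start state $x_0$ from a fixed distribution. Our algorithms call it only at states that they have already reached.

{\noindent\bf Optimal values.} We have $V^*=0$ at terminal states, and otherwise
\[
Q^*(x,a)=\E\big[r(x,a,\xi)+V^*(f(x,a,\xi))\big],\qquad V^*(x)=\max_{a\in A}Q^*(x,a).
\]
We assume that $V^*$ has a bounded continuous gradient $G^*$, so that
\begin{equation}
Q^*_a(x,a)=\E\big[r_a+f_a^TG^*(f)\big]. \label{eqn:Qa}
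\end{equation}
The \emph{loss} of an action $a\in A$ is $V^*(x)-Q^*(x,a)$. If $V^\pi$ is the expected total reward of a policy $\pi$, then telescoping along its trajectory gives
\begin{equation}
V^*(x)-V^\pi(x)=\E\sum_t\big(V^*(x_t)-Q^*(x_t,a_t)\big). \label{eqn:losses}
\end{equation}

{\noindent\bf Approximate value-gradient.} This is a function $\Gapprox(x,w)\in\Real^n$ of the state and a weight vector $w\in W\subseteq\Real^k$. It is continuous in $x$, $K$-Lipschitz in $w$, and zero at terminal states. It may be the gradient of a scalar approximator $\Vapprox$, but need not be. It is \emph{linear} if $W=\Real^k$ and $\Gapprox(x,w)=\Phi(x)w$, where $\|\Phi(x)\|\le K$.

{\noindent\bf Realisability.} The problem is \emph{realisable to within $\eps_0$} if there is a $w^*\in W$ with $|w^*|\le R$ and $|\Gapprox(x,w^*)-G^*(x)|\le\eps_0$ for all $x$. It is \emph{exactly realisable} if $\eps_0=0$.

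\subsection{Curvature and Smoothness}

Our two conditions are that $Q^*$ is twice continuously differentiable in $a$ and that, for all non-terminal $x$ and all $a,a'\in A^+$,
\begin{gather}
-LI\preceq Q^*_{aa}(x,a)\preceq-\mu I, \tag{C}\\
\|Q^*_{aa}(x,a)-Q^*_{aa}(x,a')\|\le L|a-a'|^\beta, \tag{S$_\beta$}
\end{gather}
where $\mu>0$ and $0<\beta\le1$. They concern one action at a time. They do not make $V^*$ concave, and they do not make the total reward concave in the sequence of actions.

\begin{lem} \label{lem:auto}
Let the state vector range over $\Real^n$, and let the first three derivatives of $V^*$ be bounded by $L_0$. Then (C) and (S$_1$) hold in each of the following cases, with $L$ polynomial in $L_0$.
\begin{enumerate}
\item[(i)] $f=f_0(x,\xi)+\tau g(x)a$ and $r=\rho(x)-\tau c(a)$, where $\|g\|\le L_0$, the cost $c$ is $\mu_0$-strongly convex with second and third derivatives bounded by $L_0$, and the time step satisfies $\tau\le\min\{1,\mu_0/(2L_0^3)\}$. Here $\mu=\tau\mu_0/2$.
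\item[(ii)] $f=f_0(x+ga,\xi)$ and $r=\rho(x)-|a|^2/2$, where $g$ is a constant matrix, $\|g\|$ and the first three derivatives of $f_0$ and $\rho$ are bounded by $L_0$, and $A$ always contains a maximiser of $Q^*(x,\cdot)$ over $\Real^m$. Here $\mu=1/(1+2L_0^3)$.
\end{enumerate}
\end{lem}

The proof is in \ref{app:auto}. Case (i) is the usual discretisation of a control-affine system, with arbitrary drift, noise and state reward. It allows saturated actions. Case (ii) needs no small time step. If $V^*$ is represented exactly by an approximator with three bounded derivatives, then the hypothesis on $V^*$ holds automatically.

\section{The Global Optimality of the Value-Gradient Learning Objective} \label{sec:global}

Throughout this section the model is deterministic, and $\Gapprox(x)$ is any continuous estimate of $G^*(x)$ that is zero at terminal states.

{\noindent\bf Greedy actions.} An action $a\in A$ is \emph{greedy} at $x$ if
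\begin{equation}
\tilde g(a)\cdot(a'-a)\le0\quad\text{for all }a'\in A,\qquad\text{where }\tilde g(a)=r_a+f_a^T\Gapprox(f(x,a)). \label{eqn:greedy}
\end{equation}
When $\Gapprox$ is the gradient of $\Vapprox$, every maximiser of $\Qapprox=r+\Vapprox(f)$ has this property. In general the greedy actions are the fixed points of $a\mapsto\Pi_A(a+\tilde g(a))$, where $\Pi_A$ is the projection onto $A$, so one exists by Brouwer's theorem.

{\noindent\bf Target value-gradient.} For a greedy action $a$ at $x$, the DHP target is
\[
\Gtarget=r_x+f_x^T\Gapprox(f(x,a)).
\]
This is the target of \cite{fa11} with bootstrapping parameter $\lambda=0$. Along a trajectory we write $\Gapprox_t$, $\Gtarget_t$ and $G^*_t$ for the values at $x_t$. The \emph{VGL objective} is that $\Gapprox_t=\Gtarget_t$ for $0<t<F$.

For quantitative statements we also need a bound on the mixed derivative,
\begin{equation}
|Q^*_x(x,a)-Q^*_x(x,a')|\le L|a-a'|, \label{eqn:mixed}
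\end{equation}
and we put $\Lambda=B(1+L/\mu)$.

\begin{lem} \label{lem:onestep}
Assume (C). Let $a$ be greedy at $x$, and suppose that $|\Gapprox-G^*|\le\eta$ at the single state $f(x,a)$. Then the loss of $a$ is at most $B^2\eta^2/(2\mu)$. If $\eta=0$, or if Eq. \ref{eqn:mixed} holds, then also $|\Gtarget-G^*(x)|\le\Lambda\eta$.
\end{lem}

\begin{pf}
Let $a^*$ be the optimal action and $d=|a^*-a|$. By Eq. \ref{eqn:Qa} we have $|Q^*_a(x,a)-\tilde g(a)|\le B\eta$, so Eq. \ref{eqn:greedy} gives $Q^*_a(x,a)\cdot(a^*-a)\le B\eta d$. Strong concavity, applied at $a^*$ and at $a$, gives
\[
\tfrac{\mu}{2}d^2\le Q^*(x,a^*)-Q^*(x,a)\le B\eta d-\tfrac{\mu}{2}d^2\le\frac{B^2\eta^2}{2\mu}.
\]
This bounds the loss and shows that $d\le B\eta/\mu$.

The function $V^*(\cdot)-Q^*(\cdot,a^*)$ is non-negative and vanishes at $x$, so $G^*(x)=Q^*_x(x,a^*)$. Hence
\[
\Gtarget-G^*(x)=Q^*_x(x,a)-Q^*_x(x,a^*)+f_x^T(\Gapprox-G^*)(f(x,a)).
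\]
This is zero if $\eta=0$. Under Eq. \ref{eqn:mixed} its norm is at most $Ld+B\eta\le\Lambda\eta$. \BlackBox
\end{pf}

\begin{thm} \label{thm:global}
Under (C), a greedy trajectory that meets the VGL objective is globally optimal.
\end{thm}

\begin{pf}
We have $\Gapprox_F=G^*_F=0$. If $\Gapprox_{t+1}=G^*_{t+1}$, then Lemma \ref{lem:onestep} shows that $a_t$ has no loss and that $\Gtarget_t=G^*_t$. For $t>0$ the objective then gives $\Gapprox_t=G^*_t$. By backward induction every action has zero loss, and Eq. \ref{eqn:losses} completes the proof. \BlackBox
\end{pf}

\begin{rmk}
The objective for any $\lambda\in[0,1]$ implies the objective for $\lambda=0$ (see the proof of Lemma 5 in \cite{fa11}), so Theorem \ref{thm:global} covers every $\lambda$. It is a discrete-time form of the classical fact that characteristics are optimal in the absence of shocks \cite{caroff96}.
\end{rmk}

The same induction says something useful about a trajectory that does \emph{not} meet the objective. At the last time step where the objective fails, the target is the true optimal gradient. So every suboptimal episode supplies a correctly labelled example on which the approximator was wrong. We now turn this into an algorithm.

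{\noindent\bf Median DHP.} Fix an accuracy $\eps>0$ and define the tolerances
\[
\eta_t=\frac{\sqrt{\mu\eps}}{B}\,\big(4\sqrt n\,\Lambda\big)^{1-t},\qquad 1\le t\le F.
\]
The algorithm keeps a finite set $\mathcal E$ of weight vectors. Initially this is a maximal $\eta_F/(2K)$-separated subset of $\{w\in W:|w|\le R\}$. Each episode has three steps.
\begin{enumerate}
\item Let $\Gapprox(x)$ be the componentwise lower median of $\Gapprox(x,w)$ over $w\in\mathcal E$. This is continuous in $x$. Follow a greedy trajectory.
\item Find the largest $t$ with $0<t<F$ and $|\Gtarget_t-\Gapprox_t|>\eta_t/2$.
\item If there is such a $t$, delete from $\mathcal E$ every $w$ for which $|\Gapprox(x_t,w)-\Gtarget_t|>\eta_t/(2\sqrt n)$.
\end{enumerate}

\begin{thm} \label{thm:general}
Let a deterministic problem satisfy (C) and Eq. \ref{eqn:mixed}, and be realisable to within $\eta_F/2$ by an arbitrary approximator. Then for any sequence of start states, the number of episodes in which Median DHP earns less than $V^*(x_0)-\eps$ is at most
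\[
k\log_2\Big(1+\frac{4KR}{\eta_F}\Big)\le kF\log_2\big(4\sqrt n\,\Lambda\big)+k\log_2\Big(1+\frac{4KRB}{\sqrt{\mu\eps}}\Big).
\]
\end{thm}

\begin{pf}
Comparing volumes shows that initially $|\mathcal E|\le(1+4KR/\eta_F)^k$. By maximality some $w^\circ\in\mathcal E$ is within $\eta_F/(2K)$ of $w^*$, so $|\Gapprox(x,w^\circ)-G^*(x)|\le\eta_F$ for all $x$.

Consider one episode. If $0<t<F$ and $|\Gapprox_{t+1}-G^*_{t+1}|\le\eta_{t+1}$, then Lemma \ref{lem:onestep} gives
\begin{equation}
|\Gtarget_t-G^*_t|\le\Lambda\eta_{t+1}=\frac{\eta_t}{4\sqrt n}. \label{eqn:label}
\end{equation}
If also $|\Gtarget_t-\Gapprox_t|\le\eta_t/2$, it follows that $|\Gapprox_t-G^*_t|\le\eta_t$. We apply this backwards from $t=F$, where the error is zero.

If step 2 finds nothing, then $|\Gapprox_t-G^*_t|\le\eta_t$ for all $t\ge1$. By Lemma \ref{lem:onestep} the losses add up to at most $\sum_{t\ge1}B^2\eta_t^2/(2\mu)\le\eps$.

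Otherwise Eq. \ref{eqn:label} holds at the time $t$ that was found. Since $\eta_F\le\eta_t/(4\sqrt n)$, the vector $w^\circ$ is not deleted. In some component, the median $\Gapprox_t$ differs from $\Gtarget_t$ by more than $\eta_t/(2\sqrt n)$. At least half of the members of $\mathcal E$ differ by at least as much in that component, and they are deleted. Since $\mathcal E$ never becomes empty, the number of such episodes is at most the binary logarithm of its initial size. \BlackBox
\end{pf}

\subsection{Discussion}

Theorem \ref{thm:general} makes precise the claim of \cite{fa11} that value-gradients do the work of exploration. The policy is always greedy, the targets are fully bootstrapped, and the approximator may be any smooth neural network. Without (C), the known bound for deterministic systems is the eluder dimension of the approximator \cite{wen17}, and exponentially many trials can be needed even for very small networks \cite{dong21}.

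The theorem has three limitations. It counts episodes and not computation, since $\mathcal E$ is exponentially large. It needs a deterministic model. Its tolerances shrink geometrically with $t$, so realisability must be almost exact. The next section removes all three for linear approximators.

\section{Value-Gradient Learning in Polynomial Time} \label{sec:main}

We now allow a stochastic model, and assume that the approximator is linear. A DHP target can multiply the error by $\Lambda$ at each time step. The target for $\lambda=1$ is the derivative of the total reward, and this can be exponentially large when trajectories are unstable. We therefore replace that derivative by a \emph{secant} of half-width $h\in(0,1]$.

\subsection{The Secant VGL Algorithm}

The algorithm is governed by $h$ and a failure probability $\delta\in(0,1)$. Define
\begin{align}
\nu&=2Lh^{1+\beta}, & C&=\big\lceil2k\log_2\big(2+2(BKR/\nu)^2\big)\big\rceil,\nonumber\\
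\eta&=3\nu\sqrt{mC}, & \Delta&=3FL\eta^2/\mu^2. \label{eqn:params}
\end{align}
These will bound, respectively, the error of a target, the number of targets, the error of a learned gradient, and the total loss. The sample sizes $M$ and $N$ and the iteration count $J$ are given at the end of this subsection.

{\noindent\bf Probes.} A \emph{probe} at $(x,a)$ makes $M$ simulator calls. It returns the average $b\in\Real^m$ of $r_a$ and the average $\Psi\in\Real^{k\times m}$ of $\Phi(f)^Tf_a$. Thus $b+\Psi^Tw$ estimates the right-hand side of Eq. \ref{eqn:Qa} with $\Gapprox(\cdot,w)$ in place of $G^*$. Every column of $\Psi$ has norm at most $BK$.

{\noindent\bf Greedy policy.} The policy $\pi_w$ carries out the greedy maximisation by gradient ascent. Starting from a fixed $a^0\in A$, for $j=0,\ldots,J-1$ it makes a probe at $(x,a^j)$ and sets
\begin{equation}
a^{j+1}=\Pi_A\big(a^j+(b+\Psi^Tw)/L\big). \label{eqn:ascent}
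\end{equation}
It then takes the action $a^J$.

{\noindent\bf Weights.} The algorithm keeps a list of pairs $(\psi_l,y_l)\in\Real^k\times\Real$, initially empty. The weights are the ridge regression estimate
\[
w=\Sigma^{-1}\sum_l\psi_ly_l,\qquad\Sigma=(\nu/R)^2I+\sum_l\psi_l\psi_l^T.
\]
A vector $\psi$ is \emph{familiar} if $\psi^T\Sigma^{-1}\psi\le1$.

{\noindent\bf Interruptions.} During learning, if a probe at $(x,a)$ returns a matrix $\Psi$ whose $i$th column $\psi$ is not familiar, then an \emph{interruption} occurs. Its record is $(x,a,i,b^i,\psi)$, where $b^i$ is the $i$th component of $b$. If several columns are unfamiliar, the first is used.

{\noindent\bf Tasks.} The algorithm works on one task at a time, starting with a test.
\begin{itemize}
\item A \emph{test} runs $N$ trajectories of $\pi_w$ from independent start states. If none is interrupted, the algorithm stops and returns $\pi_w$.
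\item A \emph{measurement} of the record $(x,a,i,b^i,\psi)$ runs $N$ trajectories from $x$ with first action $a+he_i$, and $N$ with first action $a-he_i$, where $e_i$ is the $i$th unit vector. All later actions are chosen by $\pi_w$. If none is interrupted, let $\bar R^+$ and $\bar R^-$ be the two average total rewards. The pair $(\psi,y)$ with
\begin{equation}
y=\frac{\bar R^+-\bar R^-}{2h}-b^i \label{eqn:secant}
\end{equation}
is added to the list, the weights are recomputed, and a new test begins.
\end{itemize}
An interruption causes the current task to be discarded, and a measurement of the new record to begin.

Finally, put $H=(C+1)(F+1)$ and
\begin{align*}
J&=\Big\lceil\frac{2L}{\mu}\ln\Big(1+\frac{\mu^2D^2}{2\eta^2}\Big)\Big\rceil, &
N&=\Big\lceil\frac{8U^2}{\Delta^2}\ln\frac{8H}{\delta}\Big\rceil,\\
\delta_1&=\min\Big\{\frac{\delta}{4HNFJ},\frac{\Delta}{2UFJ}\Big\}, &
M&=\Big\lceil\frac{32mB^2(1+KR)^2}{\nu^2}\ln\frac{2m}{\delta_1}\Big\rceil.
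\end{align*}

\subsection{Convergence to a Globally Near-Optimal Policy}

Call the list \emph{accurate} if $|y_l-\psi_l\cdot w^*|\le\nu$ for every $l$. The first two lemmas are standard in kind, and we include their proofs to fix the constants.

\begin{lem} \label{lem:ridge}
The list never holds more than $C$ pairs, and there are at most $H$ tasks. If the list is accurate and $\psi$ is familiar, then $|\psi\cdot(w-w^*)|\le2\nu\sqrt C$.
\end{lem}

\begin{pf}
The matrix $\Sigma$ does not change between an interruption and the end of its measurement. Each new pair therefore multiplies $\det\Sigma$ by $1+\psi^T\Sigma^{-1}\psi>2$. Suppose that the list holds $sk$ pairs, and put $Z=(BKR/\nu)^2$. Bounding the determinant by means of the trace gives $2^{sk}\le(1+sZ)^k$. Since $1+s\le2^{1+s/2}$, we obtain $2^s\le2^{1+s/2}(1+Z)$. So $s\le2\log_2(2+2Z)$, which means $sk\le C$.

A measurement from a state at time $t$ can only be interrupted at a later time. Hence a test is followed by at most $F$ measurements before a pair is added, and there are at most $(C+1)(F+1)$ tasks.

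Let $X$ be the matrix with columns $\psi_l$, and let $v$ be the vector with entries $y_l-\psi_l\cdot w^*$. Then
\[
\Sigma^{1/2}(w-w^*)=\Sigma^{-1/2}Xv-(\nu/R)^2\,\Sigma^{-1/2}w^*.
\]
We have $\|\Sigma^{-1/2}X\|\le1$ and $\|\Sigma^{-1/2}\|\le R/\nu$. For an accurate list the right-hand side thus has norm at most $\nu\sqrt C+\nu$. A familiar vector satisfies $|\Sigma^{-1/2}\psi|\le1$, and the last claim follows. \BlackBox
\end{pf}

\begin{lem} \label{lem:ascent}
Assume (C). If at every step of Eq. \ref{eqn:ascent} the vector $b+\Psi^Tw$ is within $\eta$ of $Q^*_a(x,a^j)$, then the loss of $a^J$ is at most $3L\eta^2/\mu^2=\Delta/F$.
\end{lem}

\begin{pf}
Write $Q=Q^*(x,\cdot)$, let $a^*$ maximise it over $A$, and put $d_j=|a^j-a^*|$ and $s=|a^{j+1}-a^j|$. Let $g$ be the true gradient at $a^j$ and $\tilde g$ its estimate. By (C),
\begin{align*}
Q(a^*)&\le Q(a^j)+g\cdot(a^*-a^j)-\tfrac\mu2d_j^2,\\
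Q(a^{j+1})&\ge Q(a^j)+g\cdot(a^{j+1}-a^j)-\tfrac L2s^2.
\end{align*}
The projection in Eq. \ref{eqn:ascent} satisfies
\[
\tilde g\cdot(a^*-a^{j+1})\le L(a^{j+1}-a^j)\cdot(a^*-a^{j+1})=\tfrac L2\big(d_j^2-d_{j+1}^2-s^2\big).
\]
Also $(g-\tilde g)\cdot(a^*-a^{j+1})\le\eta d_{j+1}\le\eta^2/\mu+\mu d_{j+1}^2/4$. Together these give
\[
Q(a^*)-Q(a^{j+1})+E_{j+1}\le\frac{\eta^2}{\mu}+\theta E_j,
\]
where $E_j=\frac12(L-\frac\mu2)d_j^2$ and $\theta=(L-\mu)/(L-\frac\mu2)\le1-\frac{\mu}{2L}$. Losses are non-negative, so the recursion can be unrolled. The loss of $a^J$ is at most $2L\eta^2/\mu^2+\theta^JLD^2/2$, and the choice of $J$ makes the second term at most $L\eta^2/\mu^2$. \BlackBox
\end{pf}

\begin{lem} \label{lem:secant}
Under (S$_\beta$), for every $a\in A$ and every $i$,
\[
\Big|\frac{Q^*(x,a+he_i)-Q^*(x,a-he_i)}{2h}-e_i\cdot Q^*_a(x,a)\Big|\le\frac\nu4.
\]
\end{lem}

\begin{pf}
Let $\phi(s)=Q^*(x,a+se_i)$. By Taylor's formula the difference equals $\frac1{2h}\int_0^h(h-s)\big(\phi''(s)-\phi''(-s)\big)\,ds$. Its size is at most $\frac h4L(2h)^\beta\le\frac12Lh^{1+\beta}=\nu/4$. \BlackBox
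\end{pf}

\begin{thm} \label{thm:main}
Let a problem satisfy (C) and (S$_\beta$), and be realisable to within $\eps_0$ by a linear approximator. Suppose that
\begin{equation}
216\,FL^2mC\,h^\beta\le\mu^2\qquad\text{and}\qquad4B\eps_0\le\nu. \label{eqn:condition}
\end{equation}
Then Secant VGL stops after at most $2HN$ trajectories, each of which makes at most $F(JM+1)$ simulator calls. With probability at least $1-\delta$, the policy that it returns satisfies
\[
\E\,V^{\pi_w}(x_0)\ge\E\,V^*(x_0)-3\Delta.
\]
\end{thm}

\begin{pf}
The counts follow from Lemma \ref{lem:ridge}. By Eq. \ref{eqn:params}, $\Delta=27FLmC\nu^2/\mu^2$, so the first condition in Eq. \ref{eqn:condition} is equivalent to
\begin{equation}
\Delta/h\le\nu/4. \label{eqn:key}
\end{equation}

\emph{Probes.} Call a probe \emph{good} if $|b+\Psi^Tw^*-Q^*_a(x,a)|\le\nu/2$. The vector $b+\Psi^Tw^*$ is an average of $M$ independent vectors of norm at most $B(1+KR)$. By Eq. \ref{eqn:Qa} its mean is within $B\eps_0\le\nu/4$ of $Q^*_a(x,a)$. Hoeffding's inequality, applied to each component with tolerance $\nu/(4\sqrt m)$, shows that a probe is good with probability at least $1-\delta_1$.

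We analyse an \emph{ideal} run, in which any probe that is not good has its $b$ and $\Psi$ replaced by their expectations. All of its probes are good. There are at most $2HNFJ$ probes, so the real and ideal runs coincide with probability at least $1-\delta/2$.

\emph{A comparison policy.} Condition on the ideal run up to the start of some task, and suppose that the list is accurate at that moment. The weights stay fixed during the task. Define a policy $\bar\pi$ as follows. At each state it performs the ascent of Eq. \ref{eqn:ascent} with ideal probes. It takes the action $a^J$ if every column met was familiar, and it takes the optimal action otherwise. This policy is used only in the proof.

When all columns of a good probe are familiar, Lemma \ref{lem:ridge} gives
\[
|b+\Psi^Tw-Q^*_a|\le\nu/2+2\nu\sqrt{mC}\le\eta.
\]
So by Lemma \ref{lem:ascent}, every action of $\bar\pi$ has loss at most $\Delta/F$. By Eq. \ref{eqn:losses},
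\begin{equation}
V^*-\Delta\le V^{\bar\pi}\le V^*\qquad\text{at every state.} \label{eqn:pibar}
\end{equation}
We may generate the task by drawing all of its trajectories independently and to completion under $\bar\pi$, and then discarding everything after the first interruption. In particular, an uninterrupted task sees exactly these trajectories.

\emph{Measurements.} Suppose that the task measures $(x,a,i,b^i,\psi)$. By Eq. \ref{eqn:pibar}, the two average total rewards under $\bar\pi$ have expectations in $[Q^*(x,a\pm he_i)-\Delta,\,Q^*(x,a\pm he_i)]$. By Hoeffding's inequality, both averages are within $\Delta/2$ of their expectations, except with probability $4\exp(-N\Delta^2/(8U^2))\le\delta/(2H)$. Outside this event, if the task is not interrupted, the target of Eq. \ref{eqn:secant} satisfies
\[
|y-\psi\cdot w^*|\le\frac{2\Delta}{2h}+\frac\nu4+\frac\nu2\le\nu.
\]
The first term accounts for the bias and the sampling error of $\bar R^+-\bar R^-$. The second comes from Lemma \ref{lem:secant}, and the third from the goodness of the probe that produced the record. The final inequality is Eq. \ref{eqn:key}. So the list remains accurate.

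\emph{Tests.} Suppose that the task is a test, and let $p$ be the probability that one of its trajectories is interrupted. If $p>\Delta/(2U)$, then $\Delta<2U$, and the test is passed with probability at most $\exp(-N\Delta/(2U))\le\delta/(2H)$.

\emph{Conclusion.} The empty list is accurate, and there are at most $H$ tasks. So with probability at least $1-\delta/2$, the ideal run keeps an accurate list throughout and ends with $p\le\Delta/(2U)$. With probability at least $1-\delta$, this happens and the real run returns the same weights.

A trajectory of the returned policy $\pi_w$ coincides with one of $\bar\pi$ unless the latter meets an unfamiliar column or has a probe replaced. This has probability at most $p+FJ\delta_1\le\Delta/U$. The expected total rewards of the two policies therefore differ by at most $2\Delta$, and Eq. \ref{eqn:pibar} completes the proof. \BlackBox
\end{pf}

In the next statement a simulator call, an evaluation of $\Phi$, a projection onto $A$ and an arithmetic operation each count as one step.

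\begin{cor} \label{cor:poly}
There is a polynomial $P$ in $F,k,m,B,K,L,R,1/\mu$ and $1/\beta$ with the following property. Let a problem satisfy (C) and (S$_\beta$), and be realisable to within $\eps_0\le P^{-1/\beta}$ by a linear approximator. Then for every $\eps\in(0,1)$, with probability at least $1-\delta$, Secant VGL finds a policy whose expected total reward is within
\[
\eps+O\big(FmCLB^2\eps_0^2/\mu^2\big)
\]
of the global optimum, where $C$ is $k$ times a logarithmic factor. The running time is polynomial in $P^{1/\beta}$, $n$, $U$, $\log D$, $1/\eps$ and $\log(1/\delta)$.
\end{cor}

\begin{pf}
We have $C=O(k\log(2BKR/h))$ and $h^{\beta/2}\ln(1/h)\le2/\beta$. Hence $Ch^{\beta/2}=O(k\log(2BKR)+k/\beta)$. The first condition in Eq. \ref{eqn:condition} therefore holds for all $h\le h_0=P_0^{-1/\beta}$, for a suitable polynomial $P_0\ge1$. Let $P=2BP_0^2$, enlarged if necessary to be at least each of its arguments. Take $h=\max\{h_1,h_2\}$, where
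\[
h_1=(2B\eps_0/L)^{1/(1+\beta)},\qquad h_2=\min\big\{h_0,\sqrt{\eps/(2L)}\big\}.
\]
The bound on $\eps_0$ gives $h_1\le h_0$, and $h\ge h_1$ gives $4B\eps_0\le\nu$. So Theorem \ref{thm:main} applies. If $h=h_2$, then Eq. \ref{eqn:key} gives $3\Delta\le\frac32Lh^2\le\eps$. If $h=h_1$, then $\nu=4B\eps_0$ and $3\Delta=O(FmCLB^2\eps_0^2/\mu^2)$. In both cases $1/\nu$ and $1/\Delta$ are at most $h_2^{-4}$, which bounds the running time. \BlackBox
\end{pf}

\begin{rmk}
By Lemma \ref{lem:auto}, Corollary \ref{cor:poly} applies with $\beta=1$ to the control problems listed there, whenever $V^*$ is a linear combination of features with three bounded derivatives. For these problems, realisability is the only structural assumption.
\end{rmk}

\begin{rmk}
The derivatives of the model are used only to produce good probes. If instead $Q^*_a(x,a)$ is within $\nu/2$ of $\Psi(x,a)^Tw^*$ for known bounded features $\Psi$, then a probe may simply return $b=0$ and $\Psi(x,a)$. The same proof then applies to a simulator that reveals only next states and rewards.
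\end{rmk}

\subsection{Discussion}

No error accumulates from one time step to the next, because every target is shown to have the same accuracy $\nu$. The regression amplifies this to $\eta=3\nu\sqrt{mC}$, the greedy policy squares it, and the secant divides the result by $h$. Eq. \ref{eqn:key} says that what comes back is smaller than $\nu$. No product of Jacobians appears, which is why no stability assumption is needed. The value functions of the intermediate policies are never represented, which is why realisability of the optimal one is enough.

It may seem that the result should follow from the action-gap bounds of \cite{du20,li21}, by restricting the actions to a grid. Around an interior optimum, however, a grid of spacing $h$ creates gaps of order at most $h^2$, and it can change $V^*$ by order $Fh^2$. The loss of realisability is then larger than the gap, however fine the grid. The next section shows that this obstruction is real: no argument that uses only two derivatives can succeed.

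\section{The Limits of Learning from Realisability} \label{sec:lower}

We now show that Theorem \ref{thm:main} fails without (S$_\beta$), and that it fails for general approximators. In this section an algorithm may call the simulator at any state, and may see derivatives of $f$ and $r$ of all orders. It may also call the simulator while acting, provided that these calls are counted.

\begin{thm} \label{thm:lower}
For every $F\ge2$ there are two families of problems with horizon $F$, with the following properties. The model functions are infinitely differentiable, (C) holds with $\mu=1/2$, and $n,m,k,B,D,K,L,R,U$ are bounded by a polynomial in $F$. Moreover:
\begin{enumerate}
\item[(a)] the first family is exactly realisable by a linear approximator, and satisfies (S$_\beta$) with $\beta=1/F$;
\item[(b)] the second family is exactly realisable by an approximator that is polynomial in the state and the weights, and satisfies (S$_1$).
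\end{enumerate}
For either family, an algorithm that earns an expected total reward of at least $V^*(x_0)-1/4$ on every member needs a budget of at least $2^{F-3}/U-F$ simulator calls.
\end{thm}

Both families are built from one function, which solves a Bellman equation with discount $1/2$ and with no state reward on most of the state space.

{\noindent\bf The hidden direction.} Let $n=m=32F^3$, and let $\kappa\in\{\pm n^{-1/2}\}^n$ be a unit vector that is unknown to the algorithm. Put $u(y)=(y+1)^2/2$.

{\noindent\bf Two radial functions.} Let $\chi(v)=\vartheta(|v|)\,v$, where $\vartheta$ is a smooth function with values in $[0,1]$ that equals 1 on $[0,3]$ and 0 on $[4,\infty)$. Thus $|\chi|\le4$. Let $\omega(v)=\Omega(|v|)$, where $\Omega$ is smooth and zero on $[0,2]$, and $\Omega''$ rises from 0 to 6 on $[2,5/2]$ and then stays equal to 6. The Hessian of $\omega$ has eigenvalues $\Omega''(|v|)$ and $\Omega'(|v|)/|v|$. So $\omega$ is convex, and $\nabla^2\omega\succeq I$ for $|v|\ge3$. The first three derivatives of $\chi$, and the second and third derivatives of $\omega$, are bounded by absolute constants.

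{\noindent\bf The one-step problem.} For $|z|<4F$ and $v\in\Real^n$, define
\[
c(v)=\tfrac12|v|^2+\Gamma\omega(v),\qquad q(z,v)=-c(v)+\tfrac12u\big(\kappa\cdot(z+\chi(v))\big).
\]
The second and third derivatives in $v$ of the last term are $O(F)$. We choose $\Gamma=O(F)$, independently of $\kappa$, to bound the second derivative. Finally, let
\begin{equation}
\rho(z)=u(\kappa\cdot z)-\max_vq(z,v). \label{eqn:rho}
\end{equation}

\begin{lem} \label{lem:gadget}
We have $q_{vv}\preceq-\frac12I$, and the second and third derivatives of $q$ in $v$ are $O(F)$. The maximum in Eq. \ref{eqn:rho} is attained in $|v|<4$. The function $\rho$ is smooth and of size $O(F^2)$, and $\rho(z)=0$ whenever $|\kappa\cdot z|\le1$.
\end{lem}

\begin{pf}
For $|v|\le3$ we have $q_{vv}\preceq-I+\frac12\kappa\kappa^T\preceq-\frac12I$. For $|v|\ge3$, the choice of $\Gamma$ gives $q_{vv}\preceq-I$. The upper bounds on the derivatives are immediate. For $|v|\ge4$ the gradient of $q$ is $-\nabla c(v)\ne0$, so the unique maximiser has $|v|<4$. It depends smoothly on $z$ by the implicit function theorem. Hence $\rho$ is smooth, and both terms in Eq. \ref{eqn:rho} are $O(F^2)$.

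Let $y=\kappa\cdot z\in[-1,1]$ and $v=(y+1)\kappa$, so that $|v|\le2$. The gradient of $q$ at this point is $-v+\frac12(2y+2)\kappa=0$. Therefore
\[
\max_vq(z,v)=-\tfrac12(y+1)^2+\tfrac14(2y+2)^2=u(y).\quad\BlackBox
\]
\end{pf}

\noindent{\sc Proof of Theorem \ref{thm:lower}.}
Put $T=F-1$, and let $A$ be the ball of radius 4. In both families the state at time $t$ determines a vector $z$ with $|z|<4t+1$, and the start state has $z=0$. The action determines a vector $v$, and $z$ moves to $z+\chi(v)$.

\emph{Family (a).} Let $\ell_t=2^{-t/2}$. The state vector is $x=\ell_tz$ and the action is $a=\ell_tv$, so the dynamics are
\[
x\mapsto2^{-1/2}\big(x+\ell_t\chi(a/\ell_t)\big).
\]
For $t<T$ the reward is $\ell_t^2(\rho(z)-c(v))$. At $t=T$ it is $-\ell_T^2c(v)$, plus a bonus $u(\kappa\cdot z)$ that is paid with probability $2^{-T}=\ell_T^2$. Since $\ell_{t+1}^2=\ell_t^2/2$, backward induction with Eq. \ref{eqn:rho} gives
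\[
V^*(x)=\ell_t^2\,u(\kappa\cdot z)=\tfrac12(\kappa\cdot x+\ell_t)^2\qquad(t\le T),
\]
and $Q^*(x,a)=\ell_t^2\big(\rho(z)+q(z,a/\ell_t)\big)$ for $t<T$.

Thus $G^*(x)=\kappa\kappa^Tx+\ell_t\kappa$ is linear in $w^*=(\kappa\kappa^T,\kappa)$, with $k=n^2+n$, $R=\sqrt2$ and $K=O(F)$. Since $c(v)=O(F|v|^2)$ and $|\nabla c(v)|=O(F|v|)$, we may take $B=O(F)$ and $U=O(F^3)$. The Hessian $Q^*_{aa}$ equals $q_{vv}$ for $t<T$ and $-\nabla^2c$ for $t=T$, so (C) holds. Its values at $a$ and $a'$ differ by at most
\[
O(F)\min\big\{1,\,2^{F/2}|a-a'|\big\}\le O(F)\big(2^{F/2}|a-a'|\big)^{1/F}=O(F)\,|a-a'|^{1/F}.
\]

\emph{Family (b).} Here the state vector is $z$ and the action is $v$. At each step a fair coin $s_{t+1}\in\{\pm1\}$ is tossed and added to the state as a label. There is a second unknown, $\sigma\in\{\pm1\}^T$. Let $Y_t=\prod_{j\le t}(1+\sigma_js_j)/2$, which equals 1 if the coins so far agree with $\sigma$ and 0 otherwise. The reward is $Y_t\rho(z)-c(v)$ for $t<T$, and $Y_Tu(\kappa\cdot z)-c(v)$ for $t=T$. We again call the first term of the last reward the bonus.

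The conditional mean of $Y_{t+1}$ is $Y_t/2$, so backward induction gives $V^*=Y_t\,u(\kappa\cdot z)$ for $t\le T$. Up to terms that do not depend on the action, $Q^*$ is either $q$ or $-c$. Hence (C) and (S$_1$) hold. The gradient of $V^*$ is a polynomial in the state and in $w^*=(\sigma,\kappa)$. It is Lipschitz in the weights, with a constant polynomial in $F$, on the product $W$ of $[-1,1]^T$ and the unit ball. The bounds on $B$ and $U$ are as before.

\emph{The lower bound.} In both families $V^*(x_0)=u(0)=1/2$. Draw $\kappa$ and $\sigma$ uniformly at random. Define the \emph{null problem} by deleting $\rho$ and the bonus. It does not depend on $\kappa$ or $\sigma$, and none of its rewards is positive. Run an algorithm with budget $S$ on the null problem, followed by one episode of its policy. This makes at most $S+F$ evaluations of the model, at points that are independent of $\kappa$ and $\sigma$.

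By Lemma \ref{lem:gadget}, an evaluation at a time $t<T$ agrees with the real problem, together with all derivatives, unless $|\kappa\cdot z|\ge1$. Since $|z|<4F$, Hoeffding's inequality bounds the probability of this by $2\exp(-n/(32F^2))=2e^{-F}\le2^{-T}$. An evaluation at time $T$ agrees unless the bonus is paid, which has probability $2^{-T}$ in both families.

So the real and null runs coincide except with probability $(S+F)2^{-T}$. The expected total reward in the real problem, averaged over the family, is therefore at most $U(S+F)2^{-T}$. For this to reach $1/4$ we need $S\ge2^{F-3}/U-F$. \BlackBox

\subsection{Discussion}

Corollary \ref{cor:poly} and part (a) locate the threshold. Any fixed amount of smoothness beyond two derivatives gives polynomial time, with an exponent $O(1/\beta)$. A bounded Hessian does not, and $2^{\Omega(1/\beta)}$ calls can be necessary. This is so even though the optimal value function in part (a) is quadratic and the transitions are deterministic.

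Part (b) shows why Theorem \ref{thm:general} needs a deterministic model. In such a model, one trajectory carries the exact terminal condition $G^*=0$ all the way back to the start. With noise, the trajectory on which the VGL objective fails may be exponentially rare, and still determine the optimal first action. A linear approximator protects against this because it can recognise an unfamiliar state before its error does any harm.

\section{Conclusions and Further Work} \label{sec:conclusions}

We have proven that, under curvature and any fixed amount of smoothness beyond two derivatives, linear realisability suffices for learning a globally near-optimal policy in polynomial time. This includes the standard control-affine problems, without any convexity in the state or stability of the dynamics. For deterministic problems, the single-trajectory optimality condition of \cite{fa11} becomes global, and it yields a polynomial bound on the number of bad episodes for any smooth approximator. The lower bounds show that the smoothness condition cannot be dropped, and that noise and a general approximator cannot be allowed together.

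Both algorithms change the original VGL weight update, which can diverge \cite{fa12}, and we have not tried to minimise the degrees of our polynomials. Three questions remain open. The first is whether Theorem \ref{thm:main} holds without the ability to restart from a visited state. The second is whether Theorem \ref{thm:general} can tolerate an inverse-polynomial approximation error. The third is what happens in non-episodic problems, since both of our arguments start from the terminal time.

\appendix

\section{Control Problems in which Curvature and Smoothness are Automatic} \label{app:auto}

We prove Lemma \ref{lem:auto}. In case (i),
\[
Q^*_{aa}=-\tau\nabla^2c(a)+\tau^2g^T\,\E\big[\nabla^2V^*(f)\big]\,g.
\]
The second term has norm at most $\tau^2L_0^3\le\tau\mu_0/2$, so $Q^*_{aa}\preceq-(\tau\mu_0/2)I$. In both cases the chain rule bounds the second and third derivatives of $Q^*$ in $a$ by a polynomial in $L_0$. It remains to prove strong concavity in case (ii).

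Fix $x$. We have $Q^*(x,a)=\rho(x)-|a|^2/2+\bar V(x+ga)$, where $\bar V(y)=\E\,V^*(f_0(y,\xi))$ is Lipschitz. Define the convex function
\[
\phi(v)=\max_{a\in\Real^m}\big(Q^*(x,a)+v\cdot a\big).
\]
Substituting $a=v+a'$ and using the Bellman equation at $x+gv$ gives
\[
\phi(v)=\rho(x)+\tfrac12|v|^2+(V^*-\rho)(x+gv).
\]
So $\phi$ is twice differentiable, with $\nabla^2\phi\preceq(1+2L_0^3)I=I/\mu$.

Let $a$ be any vector in $\Real^m$. Since $\phi$ grows quadratically, $\phi(v)-v\cdot a$ attains its minimum at some $v$, and there $\nabla\phi(v)=a$. Every maximiser in the definition of $\phi(v)$ is a subgradient of $\phi$ at $v$, and hence equals $a$. Therefore
\[
Q^*(x,a)=\min_v\big(\phi(v)-v\cdot a\big).
\]
Thus $-Q^*(x,\cdot)$ is the convex conjugate of a convex function whose gradient is $(1/\mu)$-Lipschitz, and so it is $\mu$-strongly convex. \BlackBox

\end{document}
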